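# Adaptation on the False Values of Linear-TD(0)

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear-TD(0) settles on false state values. They are the values of false payoffs, which agree with the true payoffs on average at every feature. We ask what this conservation of payoff is worth to a system that uses the false values to adapt its transition probabilities. Suppose the starting chain is reversible, and suppose the features include the payoff and a constant. Then average payoff never falls, however bad the estimates are, and an undiscounted bucket brigade approaches the global optimum. If either supposition is dropped, adaptation can reproduce exactly the orbits of any polynomial differential equation. Three features and a constant are enough for the Lorenz attractor. On reversible chains there is just one way of dividing payoff between the two ends of a transition that is safe for all features. With that division, the actor-critic system is the heavy ball method on the true average payoff. This yields a bound for a single run that has no term for approximation error.

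**Key Words:** reinforcement learning, temporal difference, false payoff, actor-critic, bucket brigade, reversible chain, replicator equation.

## 1 Introduction

An adaptive system estimates state values so that it can steer toward the valuable states. When the estimates come from linear-TD(0), they are weighted sums of features, and they are usually wrong.

Westerdale [25] describes the error in a useful way. He shows that the average steps of undiscounted linear-TD(0) converge, and he calls the limiting estimates *false values*. They would be the correct values if the payoffs were replaced by certain *false payoffs*. The replacement conserves the average payoff at each feature. He regards this conservation as a hopeful sign for adaptation, which he does not analyze there.¹

So we ask: what does conservation of payoff forbid adaptation to do?

We use the standard multiplicative rule. The probability of a transition grows at a relative rate equal to the estimated value of its destination, less the average estimate over the alternatives. With true values this is the natural policy gradient method [12], and average payoff never falls. With false values it is a natural actor-critic method.

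The answer turns on two conditions. One is that the starting chain is *reversible*, as a random walk on an undirected graph is. The other is that payoff is *visible*, meaning that the payoff and the constant 1 are both linear combinations of features. That is the arrangement described in [25, subsection 6.3].

| | Payoff visible | Any features |
|---|---|---|
| **Reversible starting chain** | always climbs (Theorems 1, 2) | universal (Theorem 3) |
| **Any starting chain** | universal (Theorem 4) | universal |

*Universal* means that the orbits of every polynomial differential equation occur, exactly, as orbits of adaptation. We can independently prescribe the average payoff as a polynomial in the adapted probabilities.

There is also a detail of timing. On the transition $i\to j$, linear-TD(0) can use the payoff of $i$ or the payoff of $j$. The choice makes no difference to the convergence proofs in [25], but it matters for adaptation. On reversible chains, every mixture of the two payoffs is universal except the equal mixture. The equal mixture climbs with any features at all.

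It has long been known that approximate values can make a policy oscillate [5, section 6.4] or get worse [3]. Gözel [9] recently worked out an example in which a biased critic draws the actor away from the optimum. Those results exhibit particular failures. Universality theorems are known for competing species [20] and for learning in games [2]. Ours concern a single learner in a fixed environment.

The general guarantees for actor-critic methods ask for accuracy of some kind. The critic gives the true gradient if it is a least squares fit with compatible features [21], and nearly gives it if it has those features and long eligibility traces [13]. Otherwise the guarantee weakens with the critic's approximation error [6]. That remains so in recent analyses where actor and critic move at comparable speeds [7, 15]. Russo's bound for aggregated states depends on how much the true values vary within a class [17]. The closest use of reversibility is by Ollivier [14]. He shows that on a fixed reversible chain TD(0) descends a Dirichlet error, and he bounds the bias of the policy gradient by that error. Our positive results need reversibility, but they put no condition on the error of the estimates.

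¹ The bibliography of [25] lists unpublished manuscripts comparing learning with evolution. We have not consulted them.

## 2 Definitions and Notation

### 2.1 State Value

We keep the vocabulary of [25], but our vectors are columns. The vector $\mathbf e$ has every entry 1, and $|\cdot|$ is Euclidean length.

The matrix $P$ is the transition matrix of a strongly connected chain with $N>1$ states. The stationary probability vector is $p$, and $D=\operatorname{diag}(p)$. The *frequency* of the transition $i\to j$ is $F_{ij}=p_iP_{ij}$.

We write $\langle \phi,\phi'\rangle=\sum_i p_i\phi_i\phi'_i$. The adjoint of $P$ in this inner product is $P^*=D^{-1}P^\top D$. The chain is *reversible* if $F$ is symmetric, or equivalently if $P^*=P$.

The payoff vector is $m$, the average payoff is $\bar m=p\cdot m$, and the excess payoff vector is $a=m-\bar m\,\mathbf e$. The vector $c$ of true values is given by
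$$(I-P)c=a,\qquad p\cdot c=0 .$$
The matrix $I-P+\mathbf e\,p^\top$ is nonsingular, and $p$ and $c$ are smooth functions of $P$.

### 2.2 Linear-TD(0) and its Timing

State $i$ has a feature vector $\psi_i$, and $\Psi$ is the nonzero matrix whose rows are these vectors. A weights vector $v$ gives the estimates $\bar v=\Psi v$. Payoff is *visible* if $m$ and $\mathbf e$ are in the column space of $\Psi$.

If the states are partitioned into classes and the features are the class indicators, we call the method a *bucket brigade*. (This is also called state aggregation.) Its payoff is visible just when payoff is constant on each class.

Fix a *discount* $\delta\in[0,1)$ and a *timing* $\kappa\in[0,1]$. On the transition $i\to j$, the weights receive the increment
$$\varepsilon\big((1-\kappa)a_i+\kappa a_j-\bar v_i+(1-\delta)\bar v_j\big)\psi_i .$$
Ordinary linear-TD(0) has $\kappa=0$. The TD(0)-future method of [25] has $\kappa=1$. We call $\kappa=\frac12$ *midpoint timing*.

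The average step is $\varepsilon(b-Av)$, where
$$A=\Psi^\top D\big(I-(1-\delta)P\big)\Psi,\qquad b=\Psi^\top D\big((1-\kappa)a+\kappa Pa\big).$$
Both marginals of $F$ are $p$, so
$$v\cdot Av=\frac{1-\delta}{2}\sum_{ij}F_{ij}(\bar v_i-\bar v_j)^2+\delta\sum_i p_i\bar v_i^2\ \ge\ 0 . \tag{1}$$

We quote the following from [25, subsections 3.6, 3.7 and 5.1], applied to the excess payoffs $(1-\kappa)a+\kappa Pa$. For small $\varepsilon$ the average steps converge. The possible limit vectors are the solutions $u$ of
$$Au=b , \tag{2}$$
and $\bar u=\Psi u$ is unique up to a multiple of $\mathbf e$. That multiple will never matter, so we simply call $\bar u$ the false values.

When $\kappa=\delta=0$, the false payoffs are $\hat a=(I-P)\bar u$, and (2) is the conservation law $\Psi^\top D\hat a=\Psi^\top Da$.

### 2.3 Adaptation

*Adaptation* is the flow
$$\dot P_{ij}=P_{ij}\big(\bar u_j-(P\bar u)_i\big),$$
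where $\bar u$ is computed from the current $P$. We use this same rule with every timing.² Until section 5, we take the weights to be always at their limit.

Let $P^0$ be the starting chain, and define
$$P_{ij}(\theta)=\frac{P^0_{ij}\exp(\theta\cdot\psi_j)}{\sum_l P^0_{il}\exp(\theta\cdot\psi_l)} .$$
If $\theta$ moves and $\phi=\Psi\dot\theta$, then $\dot P_{ij}=P_{ij}(\phi_j-(P\phi)_i)$. So adaptation is the flow
$$\dot\theta=u .$$
We may take $u$ to be the shortest solution of (2). By (1) the kernel of $A$ does not depend on $\theta$, so this $u$ is smooth in $\theta$. Statements about the flow refer to the interval on which its solution exists.

Now differentiate $(I-P)c=m-\bar m\,\mathbf e$ and take the dot product with $p$. We get the familiar policy gradient formula
$$\frac{d\bar m}{dt}=p\cdot\dot Pc=\langle\phi,c\rangle-\langle P\phi,Pc\rangle=\langle\phi,(I-P^*P)c\rangle . \tag{3}$$
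If $\phi=c$, this is the average conditional variance of the value of the next state, so it is non-negative. If $\phi=\bar u$, it has no obvious sign.

² A user of TD(0)-future would often add the payoff of $j$ to the discounted estimate before adapting. When payoff is visible, that gives our flow with $\kappa=0$. See [25, subsection 6.2].

## 3 When Adaptation Climbs

### 3.1 Reversible Chains Stay Reversible.

Suppose $P^0$ is reversible, with frequencies $F^0$. Consider the numbers
$$F_{ij}=Z^{-1}F^0_{ij}\exp\big(\theta\cdot(\psi_i+\psi_j)\big), \tag{4}$$
where $Z$ makes them sum to 1. They are symmetric in $i$ and $j$, and normalizing their rows gives $P(\theta)$. So, as for any random walk on a weighted graph, they are the frequencies of $P(\theta)$.

Hence $P^*=P$ for every $\theta$, and $(I-P^*P)c=(I+P)(I-P)c=(I+P)a$. The true values drop out of (3), and we conclude:

> If $P^0$ is reversible, then so is every $P(\theta)$, the matrix $A$ is symmetric, and
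> $$\nabla\bar m=\Psi^\top D(I+P)a . \tag{5}$$

Here the gradient is with respect to $\theta$. With midpoint timing, the right side is exactly $2b$.

### 3.2 Average Payoff Never Falls.

We define
$$\alpha=\frac{1-\delta+\kappa\delta}{2-\delta},\qquad \beta=\frac{1-2\kappa}{2-\delta},\qquad L=\max_i|\psi_i| .$$
Note that $\alpha>0$.

**Theorem 1**
*Suppose $P^0$ is reversible. Suppose either that $\kappa=\frac12$, or that $\kappa<\frac12$ and payoff is visible. Then for every discount, adaptation satisfies*
$$\frac{d\bar m}{dt}\ \ge\ \frac{\alpha}{2L^2}\,|\nabla\bar m|^2+\frac\beta2\sum_{ij}F_{ij}(a_i+a_j)^2\ \ge\ 0 .$$

**Proof:**
We have $\alpha+\beta=1-\kappa$ and $\alpha-(1-\delta)\beta=\kappa$. Therefore
$$(1-\kappa)I+\kappa P=\alpha(I+P)+\beta\big(I-(1-\delta)P\big).$$
If $\kappa<\frac12$, visibility gives a vector $w$ with $\Psi w=a$. If $\kappa=\frac12$, then $\beta=0$ and we put $w=0$. In both cases (5) gives $b=\alpha\nabla\bar m+\beta Aw$.

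Let $\xi=u-\beta w$. By (2), $A\xi=\alpha\nabla\bar m$. Using (5) again,
$$\frac{d\bar m}{dt}=\xi\cdot\nabla\bar m+\beta\,w\cdot\nabla\bar m=\alpha^{-1}\,\xi\cdot A\xi+\beta\langle a,(I+P)a\rangle .$$
The last inner product is $\frac12\sum_{ij}F_{ij}(a_i+a_j)^2$. The matrix $A$ is symmetric, and by (1) its eigenvalues lie in $[0,2L^2]$. So $\xi\cdot A\xi\ge|A\xi|^2/(2L^2)=\alpha^2|\nabla\bar m|^2/(2L^2)$.
■

So there are no cycles, and
$$\int|\nabla\bar m|^2\,dt\ \le\ 2L^2\alpha^{-1}\big(\max_i m_i-\min_i m_i\big).$$
This bound does not involve the number of states, the mixing time, or the error in the estimates.

### 3.3 A Bucket Brigade Finds the Optimum.

Let $m^*$ be the largest value of $\frac12(m_i+m_j)$ over the legal transitions $i\to j$, those with $P^0_{ij}>0$. Every chain has $\bar m=\frac12\sum_{ij}F_{ij}(m_i+m_j)$. So no assignment of probabilities to the legal transitions, reversible or not, earns more than $m^*$.

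For a bucket brigade, let $\Pi_{kl}$ be the stationary probability that the next state is in class $l$, given that the current state is in class $k$. We write $\Pi^0$ for its starting value.

**Theorem 2**
*Take a bucket brigade with visible payoff, with $\kappa=\delta=0$, and with $P^0$ reversible. Let $k$ and $l$ be the classes at the ends of a transition that attains $m^*$. Then adaptation continues for all $t>0$, and*
$$m^*-\bar m(t)\ \le\ \frac{1}{2t}\log\frac{1}{\Pi^0_{kl}\,\Pi^0_{lk}} .$$

**Proof:**
For the moment let $k$ and $l$ be any classes. Summing (4) over their members shows that
$$\Pi_{kl}=\frac{\Pi^0_{kl}\exp\theta_l}{\sum_{l'}\Pi^0_{kl'}\exp\theta_{l'}} .$$
Write $m_k$ for the payoff in class $k$. Row $k$ of (2), divided by the probability of the class, reads $u_k-(\Pi u)_k=m_k-\bar m$. So if $\Pi^0_{kl}>0$, then
$$\frac{d}{dt}\log\Pi_{kl}=u_l-(\Pi u)_k=u_l-u_k+m_k-\bar m .$$
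Reversibility gives $\Pi^0_{lk}>0$ too. Adding the two equations gives
$$\frac{d}{dt}\log(\Pi_{kl}\Pi_{lk})=m_k+m_l-2\bar m . \tag{6}$$

The right side is bounded. So on bounded time intervals the positive entries of $\Pi$ stay away from zero. Thus $\Pi$ stays in a compact set of strongly connected chains, $u$ stays bounded, and the solution exists for all time.

Now take the classes in the statement. The right side of (6) is $2(m^*-\bar m)$, which is non-increasing by Theorem 1. Integrate from $0$ to $t$ and use $\Pi_{kl}\Pi_{lk}\le1$.
■

The description of the false values through $\Pi$ is standard [19], and so is the logarithmic potential [1]. What reversibility adds is that $\Pi$ obeys the same multiplicative rule as $P$, although the sequence of classes need not be a Markov chain. If the payoffs are 0 and 1, then two weights suffice however many states there are.

## 4 When Adaptation Can Do Anything

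### 4.1 Letters and Words

Take an alphabet of $n\ge2$ letters. Each of our examples has one feature for each letter. We define
$$x_k=\frac{\exp\theta_k}{\sum_{l=1}^n\exp\theta_l},\qquad X=\operatorname{diag}(x)-xx^\top .$$
So $x$ ranges over the open probability simplex, and $X$ is the Jacobian of $x$ with respect to $(\theta_1,\dots,\theta_n)$. Note that $X\mathbf e=0$.

Let $f:\mathbb R^n\to\mathbb R^n$ and $J:\mathbb R^n\to\mathbb R$ be polynomial.

> **Definition:** A system *plays* $(f,J)$ if $P(\theta)$ is a one-to-one function of $x$, its average payoff is $\bar m=J(x)$, and its adaptation is
> $$\dot x_k=x_k\big(f_k(x)-x\cdot f(x)\big). \tag{7}$$

Equation (7) is $\dot x=Xf$, the replicator equation with fitness $f$ [11]. It holds whenever the letter weights satisfy $u_k=f_k(x)$ up to a term that is independent of $k$.

For a word $\omega=\omega_1\cdots\omega_r$, write $x^\omega=x_{\omega_1}\cdots x_{\omega_r}$. On the simplex, every polynomial of degree at most $r$ has the form $\sum_\omega q(\omega)x^\omega$. To see this, multiply each monomial by the appropriate power of $\sum_kx_k$. We may take $q$ to be unchanged by permuting the positions in the word. In the same way, a polynomial $G(x,x')$ of degree at most $r$ in each argument can be written
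$$G(x,x')=\sum_{\omega,\omega'}g(\omega,\omega')\,x^\omega (x')^{\omega'} \tag{8}$$
when both arguments are in the simplex.

We write $\nabla_1G$ and $\nabla_2G$ for the gradients in the two arguments, evaluated at $x'=x$. Rewriting $G$ in the form (8) changes them only by multiples of $\mathbf e$. The gradient $\nabla J$ is with respect to $x$.

### 4.2 Reversibility Alone is Not Enough.

**Theorem 3**
*Let $\kappa\neq\frac12$. For any polynomials $f$ and $J$, there is a system with a reversible starting chain and $n$ features that plays $(f,J)$ at every discount. Every transition is legal, and the features have a constant sum.*

**Proof:**
Choose $r\ge\max(1,\ \deg J,\ 1+\deg f)$ and define
$$h=\frac{rf-\frac12\nabla J}{1-2\kappa},\qquad G(x,x')=\tfrac12J(x)+\tfrac12J(x')+(x-x')\cdot h(x') .$$
Then
$$G(x,x)=J(x),\qquad\nabla_1G=\tfrac12\nabla J+h,\qquad\nabla_2G=\tfrac12\nabla J-h .$$
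Let $g$ be as in (8).

A state is a triple $(\omega,\omega',s)$, where $\omega$ and $\omega'$ are words of length $r$ and $s=\pm1$. We call $\omega$ the *front word*. Feature $k$ counts the occurrences of letter $k$ in the front word. We write $\psi(\omega)$ for the vector of counts. The payoff is $2s\,g(\omega,\omega')$.

The starting frequencies $F^0$ have two parts, each of mass $\frac12$. The *swap part* is spread evenly over the transitions
$$(\omega,\omega',+1)\to(\omega',\omega,+1).$$
The *uniform part* is spread evenly over all ordered pairs of states. So $F^0$ is positive and symmetric, and normalizing its rows gives a reversible $P^0$.

In each part, the front words at the two ends of a transition are independent and uniform. The factor in (4) depends only on those two words. So at any $\theta$ each part still has mass $\frac12$, and within each part the $2r$ letters of the two front words are independent with distribution $x$. In the uniform part, the signs remain fair and independent of everything else. In particular, $x$ and $P(\theta)$ determine each other.

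The feature vectors at the two ends are therefore independent, with mean $rx$ and covariance $rX$. This gives
$$A=rX+\delta r^2xx^\top . \tag{9}$$

Because of the fair signs, the uniform part contributes nothing to the average of a payoff times a function of the front words. Hence $\bar m=G(x,x)=J(x)$. We also have $\nabla_\theta\,x^\omega=(\psi(\omega)-rx)\,x^\omega$, so
$$\sum_{ij}F_{ij}\psi_ia_i=\sum_{ij}F_{ij}(\psi_i-rx)m_i=\sum_{\omega,\omega'}(\psi(\omega)-rx)\,x^\omega x^{\omega'}g(\omega,\omega')=X\nabla_1G .$$
If we replace $a_i$ by $a_j$, then $g(\omega,\omega')$ becomes $g(\omega',\omega)$ and the result is $X\nabla_2G$. Therefore
$$b=X\big(\tfrac12\nabla J+(1-2\kappa)h\big)=rXf . \tag{10}$$
By (9) and (10), the vector $u=f-(x\cdot f)\,\mathbf e$ solves (2).
■

The term $(x-x')\cdot h(x')$ is a device from evolutionary theory, where it is used to display a vector field as a selection gradient [8]. Here it adds nothing to average payoff, yet linear-TD(0) responds to it. Only midpoint timing cancels the response.

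For a small example, take $\kappa=0$, $n=3$, $J=0$ and $f_k=x_{k-1}-x_{k+1}$, with subscripts modulo 3. Then $G(x,x')=x\cdot f(x')$, so words of length 1 will do. We get a bucket brigade with 18 states and three classes. It plays rock-paper-scissors against itself, and $x_1x_2x_3$ is constant on its orbits.

### 4.3 Visible Payoff Alone is Not Enough.

The next construction makes payoff depend on forgotten choices, as in the theory of melioration [10].

**Theorem 4**
*For any timing, any discount, and any polynomials $f$ and $J$, there is a bucket brigade with visible payoff and $n+2$ classes that plays $(f,J)$.*

**Proof:**
Define
$$Q_k(x)=2J(x)+\frac{f_k(x)-x\cdot f(x)}{1-\delta+\kappa\delta} .$$
Using words of a sufficient length $r\ge1$, write $Q_k=\sum_\omega q(k,\omega)x^\omega$. Choose $C>\max|q|$.

There are two kinds of state. In both, $s=\pm1$.

- A *letter state* $(\omega,k,s)$ is in class $k$ and has payoff 0. Its only transition is to the pay state $(\omega_2\cdots\omega_rk,\ s)$.
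- A *pay state* $(\omega,s)$ is in class $+$ or class $-$ according to $s$, and has payoff $sC$. It goes to the letter state $(\omega,k,s')$ with starting probability $\frac1n\cdot\frac12\big(1+s'q(k,\omega)/C\big)$.

The chain is strongly connected, and payoff is constant on each class. Passing from $P^0$ to $P(\theta)$ only replaces the factor $\frac1n$ by $x_k$. So the successive letters are independent with distribution $x$.

Given that the current class is the letter $k$, the expected next payoff is $Q_k(x)$. Half the steps are spent in pay states, so $\bar m=\frac12\sum_kx_kQ_k=J$.

Let $U=\sum_{k=1}^nx_ku_k$. The two rows of (2) for the pay classes say
$$u_\pm=\pm(1-\kappa)C-\bar m+(1-\delta)U .$$
The row for letter $k$ then says
$$u_k=\kappa Q_k-\bar m+(1-\delta)\big((1-\kappa)Q_k-\bar m+(1-\delta)U\big).$$
The coefficient of $Q_k$ is $1-\delta+\kappa\delta$. So $u_k$ is $f_k$ plus a term independent of $k$.
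■

### 4.4 Every Polynomial Flow Occurs.

Let $V$ be a polynomial vector field on $\mathbb R^d$, and take $n=d+1$. The formulae
$$z_k=\frac{x_k}{x_n}-\frac{x_n}{x_k}\qquad(k\le d)$$
define a diffeomorphism from the open simplex onto $\mathbb R^d$. We define
$$\Omega(x)=(x_1\cdots x_n)^{\deg V}\prod_{l\le d}(x_l^2+x_n^2),\qquad f_k=\frac{x_kx_n}{x_k^2+x_n^2}\,\Omega(x)\,V_k(z),\qquad f_n=0 .$$
The factor $\Omega$ clears all denominators, so $f$ is polynomial. Under (7), the derivative of $\log(x_k/x_n)$ is $f_k$. Therefore $\dot z=\Omega\,V(z)$, and $\Omega$ is positive. We conclude:

> In the setting of Theorem 3 or of Theorem 4, every polynomial differential equation on $\mathbb R^d$ is an adaptation flow, up to a smooth change of coordinates and a positive change of speed.

In Theorem 3, the features span the same space as $d$ features and a constant. No fewer would do, since fewer would confine $P(\theta)$ to a set of dimension less than $d$.

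So two features and a constant allow arbitrarily many limit cycles. Three features and a constant give the Lorenz equations, and with them a strange attractor [24]. We can also take $J=x_1$ and $f=-\nabla J$. Then average payoff falls at every moment.

### 4.5 Which Chains are Safe?

Our universal examples were specially built. We now show that the ability to lose payoff is widespread.

Fix $\kappa$ and $\delta$. Call a chain $P$ *safe* if $d\bar m/dt\ge0$ at $P$ for all payoffs and all features.

**Theorem 5**
*Suppose $P$ has at least five distinct eigenvalues and is not a deterministic cycle. Then $P$ is safe if and only if it is reversible and $\kappa=\frac12$.*

**Proof:**
Theorem 1 gives one direction. Suppose $P$ is safe, and define
$$S=I-P^*P,\qquad T=\big((1-\kappa)I+\kappa P\big)(I-P).$$
Take any vector $c$, and use the payoffs $(I-P)c$. Use a single non-constant feature $\phi$. Then $A$ is a positive number by (1), and $b=\langle\phi,Tc\rangle$. So (3) gives
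$$\langle\phi,Tc\rangle\,\langle\phi,Sc\rangle\ge0 .$$
By continuity this holds for every $\phi$. Hence, whenever $Tc\ne0$, we have $Sc=\nu(c)\,Tc$ for some $\nu(c)\ge0$.

The matrix $T$ is a nonzero polynomial in $P$ of degree at most 2, so it has rank at least 3. If $Tc$ and $Tc'$ are independent, then considering $c+c'$ shows that $\nu(c)=\nu(c')$. If they are dependent and nonzero, compare each with a third vector. So $\nu$ is constant, and by continuity $S=\nu T$.

If $\nu=0$, then every function of the next state has zero conditional variance, and $P$ is a deterministic cycle. So $\nu>0$.

Now $P^*P=I-\nu T$ commutes with $P$. Its eigenspaces are therefore invariant under $P$. They are mutually orthogonal, and on each of them $P$ is a multiple of an isometry. So $P$ is normal, and each eigenvalue $z$ of $P$ satisfies
$$1-|z|^2=\nu\,(1-\kappa+\kappa z)(1-z). \tag{11}$$

Suppose $z$ is not real. The imaginary part of (11) gives $2\kappa\operatorname{Re}z=2\kappa-1$. Using $z^2=2z\operatorname{Re}z-|z|^2$, we then get
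$$1-|z|^2=\nu\,(1-\kappa+\kappa|z|^2). \tag{12}$$
These two equations determine $\operatorname{Re}z$ and $|z|$. So there are at most two distinct non-real eigenvalues.

That leaves at least two distinct real eigenvalues other than 1. By (11), both satisfy $1+z=\nu(1-\kappa+\kappa z)$. So $\kappa=\frac12$ and $\nu=2$. Now (12) forces $z=0$, so there are no non-real eigenvalues. A normal operator with real eigenvalues is self-adjoint, so $P$ is reversible.
■

## 5 Adapting While the Weights are Still Moving

### 5.1 Midpoint Timing Gives a Heavy Ball.

A real system does not wait for its weights to converge. Suppose each step adds $\varepsilon\rho v$ to $\theta$, where $\rho$ is any positive constant. The differential equations that go with the average steps are
$$\dot\theta=\rho v,\qquad\dot v=b-Av . \tag{13}$$
With midpoint timing on a reversible chain, (5) says $b=\frac12\nabla\bar m$. Substituting gives this.

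> With midpoint timing and a reversible starting chain, for any features, any discount and any $\rho$,
> $$\ddot\theta+A\dot\theta=\tfrac\rho2\nabla\bar m,\qquad\frac{d}{dt}\big(\bar m-\rho|v|^2\big)=2\rho\;v\cdot Av\ \ge\ 0 .$$

This is Polyak's heavy ball [16], driven by the gradient of the true undiscounted average payoff. The weights are its momentum. The matrix $A$, whose positivity is the key to convergence in [25], is its friction. The discount changes the friction and leaves the force alone.

### 5.2 The Actual Steps

We now treat a single run with a constant step size. Scale the problem so that $0\le m_i\le1$ and $|\psi_i|\le1$.

The system does not know $\bar m$, so it keeps a running estimate $y$. We add a *tax* $\tau>0$ on the weights and a *spring* $\mu>0$ on $\theta$. Both can be as small as we like. The tax is only extra friction. The spring changes the objective to
$$R(\theta)=\bar m(\theta)-\mu|\theta|^2 .$$

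In state $i$, the system draws $j$ from row $i$ of $P(\theta)$. With $M=\frac12(m_i+m_j)$, it makes these three changes simultaneously.
$$\begin{aligned}
v&\leftarrow v+\varepsilon\big[(M-y-\bar v_i+(1-\delta)\bar v_j)\psi_i-\tau v-\mu\theta\big]\\
\theta&\leftarrow\theta+\varepsilon\rho v\\
y&\leftarrow y+\varepsilon K(M-y)
\end{aligned}$$
It starts in any state, with $v$, $\theta$ and $y$ all zero.

**Theorem 6**
*Suppose $P^0$ is reversible and $K>\rho/\tau$. There are positive constants $C$ and $\varepsilon_0$ such that for all $0<\varepsilon\le\varepsilon_0$ and all $T\ge1$,*
$$\frac1T\sum_{t<T}\mathbb E\,|\nabla R(\theta_t)|^2\ \le\ C\Big(\frac1{\varepsilon T}+\varepsilon\Big).$$

**Proof:**
Constants may depend on everything except $\varepsilon$ and the step number. If $\varepsilon K\le1$, then $y$ stays in $[0,1]$.

We first show that every run is bounded. Let
$$E=\rho|v|^2+\mu|\theta|^2+2\sigma\,\theta\cdot v ,$$
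where $\sigma>0$ is small. Note that $-2\bar v_i\big(\bar v_i-(1-\delta)\bar v_j\big)\le\bar v_j^2-\bar v_i^2$. So the part of the change in $E$ that is of first order in $\varepsilon$ is at most $\varepsilon$ times
$$\rho(\bar v_j^2-\bar v_i^2)+2\rho|v|+2\sigma|\theta|-\Big[2\rho(\tau-\sigma)|v|^2-2\sigma(2+\tau)|\theta||v|+2\sigma\mu|\theta|^2\Big].$$
Fix $\sigma$ so small that $E$ and the bracket are both positive definite. The rest of the change in $E$ is $O(\varepsilon^2(1+E))$.

Let $E'=E-\varepsilon\rho\,\bar v_i^2$, where $i$ is the current state. For small $\varepsilon$ we have $E/2\le E'\le E$. In the change of $E'$, the term $\varepsilon\rho(\bar v_j^2-\bar v_i^2)$ cancels, with a further error $O(\varepsilon^2(1+E))$. So for small $\varepsilon$,
$$E'_{t+1}\le(1-C_1\varepsilon)E'_t+C_2\varepsilon$$
with positive constants $C_1$ and $C_2$. Thus $\zeta=(\theta,v,y)$ stays in a closed ball that depends neither on the run nor on $\varepsilon$.

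Next we find a function that decreases on average. Put $\eta=\bar m-y$. By (5), averaging the three changes with the frequencies $F$ gives $\varepsilon$ times the vector field
$$\dot v=\tfrac12\nabla R+\eta\,\Psi^\top p-Av-\tau v,\qquad\dot\theta=\rho v,\qquad\dot y=K\eta .$$
We have $|\Psi^\top p|\le1$, and (5) gives $|\nabla\bar m|\le2\sum_ip_i|a_i|\le1$. So along this field,
$$\frac{d}{dt}\big(\rho|v|^2-R+\eta^2\big)\le-2\rho\tau|v|^2+4\rho|\eta||v|-2K\eta^2 .$$
The right side is negative definite because $K\tau>\rho$. On our ball we also have
$$\frac{d}{dt}(v\cdot\nabla R)\ge\tfrac14|\nabla R|^2-C_3(|v|^2+\eta^2).$$
So for a small $\sigma'>0$, the function $W=\rho|v|^2-R+\eta^2-\sigma'\,v\cdot\nabla R$ satisfies
$$\dot W\le-\tfrac{\sigma'}4|\nabla R|^2 .$$

Finally we compare actual steps with average steps. Write the actual change in $\zeta$ as $\varepsilon H(\zeta,i,j)$, and define
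$$\Gamma_i(\zeta)=\sum_jP_{ij}\,\nabla W(\zeta)\cdot H(\zeta,i,j),\qquad\chi(\zeta)=(I-P+\mathbf e\,p^\top)^{-1}\Gamma(\zeta).$$
Then $p\cdot\Gamma=\dot W$ and $(I-P)\chi=\Gamma-\dot W\mathbf e$. These functions are smooth, so they and their derivatives are bounded on the ball.

Let $i_t$ be the state at step $t$. Given the past, with $i_t=i$, the expected change in $W(\zeta_t)+\varepsilon\chi_{i_t}(\zeta_t)$ is
$$\varepsilon\big(\Gamma_i+(P\chi)_i-\chi_i\big)+O(\varepsilon^2)=\varepsilon\dot W+O(\varepsilon^2).$$
Take expectations and sum over $t<T$. The sum of the changes is bounded, and the theorem follows.
■

The first part is a telescoping argument in the spirit of [18]. The last part is the usual Poisson equation method [4].

With $\varepsilon=T^{-1/2}$ the bound is $O(T^{-1/2})$. No approximation error is added to it, no projection is used, and the features may be linearly dependent.

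### 5.3 Other Timings are Still Universal.

**Theorem 7**
*Let $\kappa\ne\frac12$, $\delta=0$ and $\rho>0$. For any polynomials $f$ and $J$, there is a reversible system with $\bar m=J(x)$ for which (13) has an invariant manifold on which $x$ follows the orbits of (7). Multiples of $\mathbf e$ in $v$ aside, this manifold exponentially attracts every solution whose $x$ stays in a compact subset of the open simplex.*

**Proof:**
Subtract $\frac1n\sum_lf_l$ from each $f_k$, and then multiply $f$ by $(x_1\cdots x_n)^2$. This does not change the orbits of (7). Let $B$ be the Jacobian of the new $f$. Then $\mathbf e^\top B=0$, and every entry of $B$ is divisible by $x_1\cdots x_n$. So
$$\tilde f_k=f_k+\frac{\rho\,(BXf)_k}{r\,x_k}$$
is a polynomial whose degree is bounded independently of $r$. It satisfies $rX(\tilde f-f)=\rho BXf$.

Use the system of Theorem 3 for $(\tilde f,J)$, with a large word length $r$. By (9) and (10), equations (13) become
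$$\dot x=\rho Xv,\qquad\dot v=rX(\tilde f-v).$$
The sum $\mathbf e\cdot v$ is constant and has no effect on either equation, so take it to be 0. Then $\xi=v-f(x)$ satisfies $\mathbf e\cdot\xi=0$ and
$$\dot\xi=-rX\xi-\rho BX\xi .$$
So $\xi=0$ is invariant, and on it $\dot x=\rho Xf$.

Let $x_{\min}$ be the smallest entry of $x$. Since $\mathbf e\cdot\xi=0$,
$$\xi\cdot X\xi=\sum_kx_k(\xi_k-x\cdot\xi)^2\ge x_{\min}|\xi|^2 .$$
Divisibility gives $\|BX\|\le Cx_{\min}$, with $C$ independent of $r$. Hence $\frac12\frac{d}{dt}|\xi|^2\le-(r-\rho C)\,x_{\min}|\xi|^2$. Take $r>\rho C$.
■

## 6 Other Temporal Difference Methods

Eligibility traces are the usual remedy for bias. For $\lambda\in[0,1]$, put $\ell=\lambda(1-\delta)$ and suppose $\ell<1$. The limit equation of linear-TD($\lambda$) [22, 23], with excess payoffs, is
$$\Psi^\top D\sum_{t\ge0}\ell^tP^t\big(a-\bar u+(1-\delta)P\bar u\big)=0 . \tag{14}$$

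**Theorem 8**
*If adaptation uses (14) in place of (2), then for any polynomials $f$ and $J$ there is a bucket brigade with $n$ classes that plays $(f,J)$.*

**Proof:**
Take $r$ as in Theorem 3, and let $\Lambda=\frac1r\sum_{t=1}^r\ell^t<1$. Define
$$h=\frac{f-\Lambda\nabla J}{1-\Lambda},\qquad G(x,x')=J(x')+(x-x')\cdot h(x').$$
On the simplex, write $G=\sum_{k,\omega}q(k,\omega)\,x_k(x')^\omega$, with $q$ unchanged by permuting the positions in $\omega$.

A state $(k,\omega)$ records the current letter and the previous $r$ letters. Its class is $k$ and its payoff is $q(k,\omega)$. Each step draws a new letter, uniformly under $P^0$ and therefore from $x$ under $P(\theta)$. So $\bar m=G(x,x)=J$.

Later letters are independent of the current one. Hence (14) is solved by
$$u_k=\sum_{t\ge0}\ell^t\;\mathbb E\big[a_{i_t}\mid i_0\text{ is in class }k\big],$$
and any other solution differs from this by a term independent of $k$.

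Up to such terms, the expectation is $(\nabla_1G)_k$ for $t=0$. By the symmetry of $q$, it is $\frac1r(\nabla_2G)_k$ for $1\le t\le r$. After that it is zero. So, up to a multiple of $\mathbf e$,
$$u=\nabla_1G+\Lambda\nabla_2G=h+\Lambda(\nabla J-h)=f .$$
■

## 7 What's New Here?

That false values can mislead adaptation is old. To our knowledge, it is new that they can produce every polynomial flow, with the fewest features possible and with average payoff prescribed separately. Conservation of payoff does not prevent this. Nor does reversibility alone, visible payoff alone, or a fixed decaying trace.

The climbing results are also new, as far as we know. Reversibility and visible payoff together make ordinary linear-TD(0) improve the true average payoff, whatever its error. They take an undiscounted bucket brigade to the global optimum. Midpoint timing removes the need for visible payoff and turns the actor-critic system into a heavy ball. Apart from the exceptional chains excluded in Theorem 5, no other timing and no irreversible chain is safe for all features.

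These results have limits. Reversibility is a strong condition, since by (5) it makes the gradient computable from single transitions. For general features we prove climbing, and we do not claim global optimality. Only Theorem 6 concerns the actual random steps, and its constant depends on the chain and the spring, among other things. The other theorems concern average behavior, and they say nothing about how long the adapted chain takes to mix.
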